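# Which Solutions Can the Local Min-Orthogonal Method Reach? An Interval and a Long Rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local min-orthogonal method seeks a new saddle point with the help of a support $L$ spanned by solutions it has already found. This paper has two aims. The first is to show that this recursion can exhaust the nontrivial solutions. We consider the Dirichlet problem for $u''+f(u)=0$ on $(0,\pi)$, where $f$ is odd, $f'(0)<1$ and, for $t>0$, $f$ is positive and $tf'(t)/f(t)$ is nondecreasing and greater than 1. All powers $|u|^{r-1}u$, $r>1$, are included. We prove that the Hessian at the $N$-th solution is negative definite on the span of the first $N$ solutions, uniformly in $N$. Hence each nontrivial solution is min-orthogonal with respect to its predecessors, and the algorithm converges to it locally at a linear rate. The second aim is to show that the recursion can stop after one step. For the power nonlinearity with $r>2$ on a sufficiently long rectangle, continuous $L$-$\perp$ selections reach only the two ground states.

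**Keywords.** Multiple saddle points, Local orthogonal selection, Support, Morse index, Lane–Emden equation

**AMS(MOS) subject classifications.** 58E05, 58E30, 34B15, 35J61

**Abbreviated title.** Reach of the Min-Orthogonal Method

## 1 Introduction

Let $H$ be a real Hilbert space and $J\in C^2(H,\mathbb R)$. At a critical point $u$ write $B_u(h,k)=\langle J''(u)h,k\rangle$ and $B_u(h)=B_u(h,h)$. The *Morse index* $\mathrm{MI}(u)$ is the largest dimension of a subspace on which $B_u$ is negative definite. The point $u$ is *nondegenerate* if $J''(u)$ is invertible. Our model is
$$J(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-F(u)\Big),\qquad H=H_0^1(\Omega),\qquad \|u\|^2=\int_\Omega|\nabla u|^2,\qquad F(t)=\int_0^tf,$$
whose critical points solve
$$\Delta u+f(u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Fix a finite dimensional subspace $L$, the *support*. Let $S_{L^\perp}$ be the unit sphere of $L^\perp$ and put $\{L,v\}=L+\mathbb Rv$. Following Zhou [15], a *local $L$-$\perp$ selection* is a map $p$, defined on an open part of $S_{L^\perp}$, such that
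$$p(v)\in\{L,v\},\qquad J'(p(v))\perp\{L,v\}.$$
It is a *peak selection* if each $p(v)$ is a local maximum point of $J$ in $\{L,v\}$. The min-orthogonal method of [15] minimizes $J(p(v))$ locally. With a peak selection it is the local minimax method of Li and Zhou [7,8]. Both methods are recursive: they start from $L=\{0\}$ and then span $L$ by solutions already found. The following result explains why the support has to grow.

**Theorem 1.1.** (Zhou [16]) *Let a local peak selection $p$ be differentiable at a local minimum point $v^*$ of $J\circ p$, and let $u=p(v^*)\notin L$. Then $u$ is a critical point. If it is nondegenerate, then $\mathrm{MI}(u)=\dim L+1$.*

The convergence theory, from [8] to the work of Liu, Xie and Yi [9], assumes a continuous selection that stays away from $L$. For superlinear problems such a selection is known when $L=\{0\}$ [15, Example 3.1], and when $L$ is the negative space of an indefinite quadratic part [12]. These results do not cover a nonzero support made of solutions. For such supports, [15, §3] introduces the matrix $Q''$ of $B_u$ on $\{L,v^*\}$. It shows that $|Q''|\ne0$ gives a differentiable selection, and reports that $|Q''|\neq0$ held for all the solutions computed in [7,8]. Two questions arise.

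(1) Can $|Q''|\neq0$ be proved at every stage of the recursion, for a problem that is not a small perturbation of a linear one?

(2) Does the recursion reach every solution? Eigenfunctions of a symmetric linear problem are mutually orthogonal. Solutions of (1.1) need not be, and there is no evident reason why the earlier ones should supply the unstable directions of the next.

Section 2 defines reachability, for continuous selections, and relates it to the sign of $Q''$. Section 3 answers both questions affirmatively on an interval, under hypothesis (F) below, which includes all superlinear powers. To our knowledge this is the first verification of the local hypotheses of either method along an infinite recursion. Section 4 answers (2) negatively for $f(t)=|t|^{r-1}t$, $r>2$, on long rectangles.

The work closest to Section 3 is that of Zhidkov [13,14], who showed that normalized solutions of autonomous problems of this kind form a Riesz basis of $L^2$. We borrow from that literature, see also Binding et al. [3], the expansion of solutions into dilated sine series. A Riesz basis estimate does not determine the sign of $Q''$. For that we must compare a derivative norm with a norm whose weight oscillates at the highest frequency involved. Section 4 uses the blow-up argument of Bahri and Lions [1], the reflection and convexity argument of Pacella and Weth [11] (see [6] for unbounded domains), and moving planes in the form of Berestycki and Nirenberg [2].

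## 2 A Hessian Test for Min-Orthogonal Points

For a critical point $u\notin L$ write $u=t^*v^*+v_L$ with $t^*>0$, $v^*\in S_{L^\perp}$ and $v_L\in L$. Put
$$E=\{L,v^*\}=L+\mathbb Ru,\qquad E'=\{h\in H: B_u(h,e)=0\ \ \forall e\in E\}.$$

**Definition 2.1.** *The point $u$ is* min-orthogonal *w.r.t. $L$ if there is an $L$-$\perp$ selection $p$, continuous in a neighborhood of $v^*$, such that $p(v^*)=u$ and $v^*$ is a local minimum point of $J\circ p$. Recursively, $u$ is* reachable *if it is min-orthogonal w.r.t. $\{0\}$ or w.r.t. the span of finitely many reachable points.*

We also recall the algorithm of [15]. Let $t(v)$ be the coefficient of $v$ in $p(v)$, and put $d=-J'(p(v))$ and $v(s)=(v+sd)/\|v+sd\|$. Given $\bar s>0$, one step replaces $v$ by $v(s)$, where $s$ is the largest number $\bar s/2^m$, $m\in\mathbb N$, with $2^m>\|d\|$ and
$$J(p(v(s)))-J(p(v))\le-\tfrac12t(v)\,\|d\|\,\|v(s)-v\|. \tag{2.1}$$

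The first lemma is the standard implicit function argument; compare [15, §3].

**Lemma 2.1.** *Let $u$ be nondegenerate, let $\mathrm{MI}(u)=\dim E$, and let $B_u$ be negative definite on $E$. Then $u$ is min-orthogonal w.r.t. $L$, through a $C^1$ peak selection $p$. With this selection and any start close enough to $v^*$, the algorithm converges to $u$ at a linear rate.*

**Proof.** Since $Q''$ is invertible, the implicit function theorem gives a $C^1$ selection with $p(v^*)=u$. For $v$ near $v^*$, $J''(p(v))$ is negative definite on $\{L,v\}$, so $p$ is a peak selection.

We have $H=E\oplus E'$. The index assumption gives $B_u\ge0$ on $E'$, and nondegeneracy makes $B_u$ coercive there. Differentiating the orthogonality conditions shows that the derivative of $p$ at $v^*$ takes values in $E'$. Also, $v$ is the normalized projection of $p(v)$ onto $L^\perp$. Taylor's formula and nondegeneracy now show that, near $v^*$,
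$$J(p(v))-J(u)\asymp\|p(v)-u\|^2\asymp\|v-v^*\|^2\asymp\|d\|^2. \tag{2.2}$$
Thus $u$ is min-orthogonal.

The gradient of $J\circ p$ on the sphere is $t(v)J'(p(v))$, which is Lipschitz near $v^*$. Hence $J(p(v(s)))-J(p(v))\le-(t(v)s-Cs^2)\|d\|^2$. Since $\|v(s)-v\|\le s\|d\|$, the stepsizes selected by (2.1) are bounded below. By (2.2), each step removes a fixed fraction of $J(p(v))-J(u)$, and the iterates stay near $v^*$. ∎

The next lemma needs neither differentiability of $p$ nor $|Q''|\ne0$.

**Lemma 2.2.** *Let $u$ be min-orthogonal w.r.t. $L$, and let $J''(u)$ be injective on $E$. Then $\mathrm{MI}(u)\le\dim E$. If equality holds, then $B_u\le0$ on $E$.*

**Proof.** Let $h\in E'$. Choose a finite dimensional space $Z$ containing $E$, $J''(u)E$ and $h$. The equations $\langle J'(z),z\rangle=0$ and $J'(z)\perp L$, for $z\in Z$, have independent differentials at $u$. Near $u$ they define a $C^1$ manifold $\mathcal M$ of dimension $\dim Z-\dim E$, with tangent space $Z\cap E'$ at $u$.

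The sphere $S_{L^\perp}\cap Z$ has the same dimension. The selection maps a neighborhood of $v^*$ in this sphere continuously and injectively into $\mathcal M$. By invariance of domain, its image is a neighborhood of $u$ in $\mathcal M$. So $u$ is a local minimum point of $J$ on $\mathcal M$. Along a curve $u+sh+o(s)$ in $\mathcal M$ we have $J=J(u)+\frac12s^2B_u(h)+o(s^2)$. Therefore $B_u\ge0$ on $E'$.

As $E'$ has codimension $\dim E$, the first claim follows. If $e\in E$ and $B_u(e)>0$, then $e\notin E'$ and $B_u\ge0$ on $E'\oplus\mathbb Re$. Hence $\mathrm{MI}(u)<\dim E$. ∎

## 3 Reachability of All Nontrivial Solutions on an Interval

In this section $\Omega=(0,\pi)$, and we assume:

**(F)** *$f\in C^1(\mathbb R)$ is odd and $f'(0)<1$. On $(0,\infty)$, $f$ is positive, and $tf'(t)/f(t)$ is nondecreasing and greater than $1$.*

Examples are finite positive combinations of powers $|t|^{r-1}t$ with $r>1$, possibly plus $\mu t$, as well as $\mu\sinh t$ and $\mu te^{t^2}$, where $0<\mu<1$. Under (F), both $f(t)/t$ and $f'(t)$ increase strictly to $\infty$ on $(0,\infty)$.

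We begin with a classical fact.

**Lemma 3.1.** *The nontrivial solutions of (1.1) are $\pm w_k$, $k\ge1$, where $w_k'(0)>0$ and $w_k$ has $k$ nodal intervals. The amplitudes $A_k=\max w_k$ increase with $k$. Each $w_k$ is nondegenerate, and $\mathrm{MI}(w_k)=k$.*

**Proof.** The orbit of amplitude $A$ has quarter period
$$T(A)=\int_0^1\Big(2\int_s^1\frac{f(At)}{A}\,dt\Big)^{-1/2}ds.$$
This decreases strictly from a limit greater than $\pi/2$ to $0$. The solutions correspond to $T(A_k)=\pi/(2k)$.

Let $z''+f'(w_k)z=0$, $z(0)=0$, $z'(0)=1$. The function $w_k'$ is an independent solution with $k$ zeros in $[0,\pi]$. By Sturm separation, $z$ has at most $k$ zeros in $(0,\pi]$. Since $f'(t)>f(t)/t$, Sturm comparison puts a zero of $z$ inside each nodal interval of $w_k$. So $z$ has exactly $k$ zeros in $(0,\pi)$, and $z(\pi)\ne0$. ∎

The argument rests on one number,
$$\omega_k=\frac{f(A_k)}{k\sqrt{2F(A_k)}}.$$
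It bounds the mean of the potential $f'(w_k)$ from below. It also bounds from above the deviation of each of $w_1,\dots,w_k$ from a sine. To see this, define on $[0,\pi/2]$
$$z(x)=w_k(x/k),\qquad y=z'/z'(0)=\cos\vartheta,$$
where $\vartheta$ increases from $0$ to $\pi/2$.

**Lemma 3.2.** *The derivative $\vartheta'$ is increasing, with $\vartheta'(\pi/2)=\omega_k$. Moreover $1<\omega_1\le\omega_2\le\cdots$, and*
$$\frac1\pi\int_0^\pi f'(w_k)\,dx\ \ge\ k^2\omega_k. \tag{3.1}$$

**Proof.** Conservation of energy gives $\sin^2\vartheta=F(z)/F(A_k)$, whence $\vartheta'=f(z)/(k\sqrt{2F(z)})$. This is strictly increasing, because $f(t)^2=\int_0^t2ff'<2F(t)f'(t)$. Its mean is $1$, so $\omega_k>1$.

Put $f_A(t)=f(At)/f(A)$. From $T(A_k)=\pi/(2k)$ we get
$$\omega_k=\frac1\pi\int_0^1\Big(\int_0^1f_{A_k}\int_s^1f_{A_k}\Big)^{-1/2}ds.$$
By (F), $f_A(t)$ is nonincreasing in $A$ for $0<t\le1$. So $\omega_k$ is nondecreasing in $k$.

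Finally, $y''+k^{-2}f'(z)y=0$ and $\vartheta''\ge0$ give
$$k^{-2}f'(z)=\vartheta'^2+\vartheta''\tan\vartheta\ \ge\ (\vartheta\vartheta')'.$$
Integrating over $(0,\pi/2)$ proves (3.1). ∎

Now fix $N\geq1$ and set
$$\omega=\omega_N,\qquad\varepsilon=1-\frac1\omega,\qquad D=\varepsilon^2\Big(\omega+\frac{\pi^2}{48}\Big),\qquad K=\begin{cases}\frac38D,&\omega<3,\\[2pt] \frac12\log\frac{\pi^2\omega}{12},&\omega\ge3.\end{cases}$$
For the rest of this section, $m$ denotes an odd positive integer.

We shall twice use the following inequality. If $\rho\ge0$ is nondecreasing, then
$$\int_0^{\pi/2}\rho\sin^2mx\,dx\le\int_0^{\pi/2}\rho\sin^2x\,dx. \tag{3.2}$$
It suffices to check this for the indicator function of $(s,\pi/2)$, where it reads $\sin2ms\le m\sin2s$.

**Lemma 3.3.** *For $k\le N$, $w_k$ is a positive multiple of $\phi_k=\sum_m\beta_{km}m^{-2}\sin mkx$, where $\beta_{k1}=1$ and*
$$|\beta_{km}|\le1,\qquad\sum_{m\ge3}(1-m^{-2})\beta_{km}^2\le D,\qquad\sum_{m\ge3}\frac{\beta_{km}^2}m\le K. \tag{3.3}$$

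**Proof.** By the symmetries of $w_k$, we have $y=\sum_md_m\cos mx$, where
$$d_m=\frac4\pi\int_0^{\pi/2}y\cos mx\,dx=\frac4{\pi m}\int_0^{\pi/2}(-y')\sin mx\,dx.$$
Convexity gives $\vartheta(x)\le x$, so $y\ge\cos x$ and $d_1\ge1$. Thus $\beta_{km}=md_m/d_1$. We drop the index $k$.

*First bound.* The function $z'\sin x-z\cos x$ vanishes at $0$ and $\pi/2$. Its derivative is $\big(1-f(z)/(k^2z)\big)z\sin x$, which is first positive and then negative. So the function is nonnegative, and $z/\sin x$ is nondecreasing. Hence $\rho=-y'/\sin x$, a positive multiple of $(f(z)/z)(z/\sin x)$, is nondecreasing. The Cauchy–Schwarz inequality and (3.2) give $|md_m|\le d_1$.

*Second bound.* Regard $\tau=dx/d\vartheta$ as a function of $\vartheta$. By Parseval's identity,
$$X:=\sum m^2d_m^2=\frac4\pi\int_0^{\pi/2}\frac{\sin^2\vartheta}{\tau}\,d\vartheta,\qquad Y:=\sum d_m^2=\frac4\pi\int_0^{\pi/2}\tau\cos^2\vartheta\,d\vartheta.$$
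By Lemma 3.2, $\tau$ is nonincreasing, has mean $1$, and is at least $1/\omega$. It is therefore an average, with respect to a probability measure, of the functions
$$\tau_s=1-\varepsilon+\varepsilon\frac{\pi}{2s}\mathbf 1_{(0,s)},\qquad0<s\le\pi/2.$$
We claim that
$$X-Y\le D,\qquad\text{and}\qquad X\le\tfrac23\omega Y\ \text{ if }\omega\ge3. \tag{3.4}$$
Since $X$ is convex in $\tau$ and $Y$ is linear, it suffices to take $\tau=\tau_s$. Put
$$\xi=\frac\pi{2s}-1,\qquad\sigma=1-\frac{\sin2s}{2s},\qquad\alpha=\frac4\pi\int_0^s\sin^2\vartheta\,d\vartheta=\frac{2s}\pi\sigma.$$
Because $\tau$ has mean $1$,
$$X-Y=\frac4\pi\int_0^{\pi/2}\frac{(\tau-1)^2}\tau\sin^2\vartheta\,d\vartheta=\frac{\alpha\varepsilon^2\xi^2}{1+\varepsilon\xi}+(1-\alpha)\varepsilon^2\omega\le\varepsilon^2\big(\omega+\alpha(\xi^2-1)\big).$$
If $\xi>1$, then $\alpha\le4s^3/(3\pi)$ gives $\alpha(\xi^2-1)\le(\pi s-4s^2)/3\le\pi^2/48$. If $\xi\le1$, this term is nonpositive. The first part of (3.4) follows.

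Next, $\sin t\ge t(1-t/\pi)$ on $[0,\pi]$, so $\sigma\le2s/\pi$ and $\alpha\ge\sigma^2$. Hence
$$X\le\alpha+(1-\alpha)\omega\le\omega(1-\varepsilon\sigma^2),\qquad Y=1+\varepsilon(1-\sigma).$$
So $X\le\frac23\omega Y$ whenever $\varepsilon(2-2\sigma+3\sigma^2)\ge1$. The quadratic is at least $5/3$, and $\varepsilon\ge2/3$ when $\omega\ge3$. This proves (3.4).

The second sum in (3.3) equals $(X-Y)/d_1^2$, so it is at most $D$.

*Third bound.* For $\omega<3$, use $1/m\le\frac38(1-m^{-2})$, valid for $m\geq3$. For $\omega\ge3$, (3.4) gives
$$\sum_{m\ge1}\beta_m^2\le\frac23\omega\sum_{m\ge1}\frac{\beta_m^2}{m^2}\le\frac{\pi^2\omega}{12}.$$
Let $P_j=\beta_1^2+\beta_3^2+\dots+\beta_{2j+1}^2$. Then $P_0=1$ and $P_j\le j+1$, so
$$\frac{\beta_{2j+1}^2}{2j+1}\le\frac{P_j-P_{j-1}}{P_j+P_{j-1}}\le\frac12\log\frac{P_j}{P_{j-1}}.$$
Summing over $j\ge1$ completes the proof. ∎

In the next two lemmas $h=\sum_{k\le N}c_k\phi_k$ and $|c|^2=\sum c_k^2$.

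**Lemma 3.4.** $\displaystyle\frac2\pi\int_0^\pi h'^2\,dx\le N^2(1+0.76K)\,|c|^2$.

**Proof.** Let $|c|=1$. The left side is $\sum_nn^2h_n^2$, where $h_n=\sum_{mk=n,\ k\le N}c_k\beta_{km}m^{-2}$.

For $n\le N$, the terms with $m\ge3$ involve only $k\le N/3$. Put $a^2=\sum_{k\le N/3}c_k^2$. Using $\sum_{m\ge3}m^{-3}<0.0518$, (3.3) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\frac1N\Big(\sum_{n\le N}n^2h_n^2\Big)^{1/2}&\le\sqrt{1-\tfrac89a^2}+\sum_{m\ge3}\frac1{m^2}\Big(\sum_{k\le N/3}c_k^2\beta_{km}^2\Big)^{1/2}\\&\le\sqrt{1-\tfrac89a^2}+a\sqrt{0.0518K}\ \le\ \sqrt{1+0.0583K}.\end{aligned}$$

For $n>N$, only $m\ge n/N>1$ occur. For $x>1$ we have $x\sum_{m\ge x}m^{-2}<0.7012$. Indeed, this quantity is at most $3(\pi^2/8-1)$ for $x\le3$. For $x>3$ it is at most $5/8$, by telescoping $\sum(m^2-1)^{-1}$. Hence
$$n^2h_n^2\le0.7012\,nN\sum_{mk=n}\frac{c_k^2\beta_{km}^2}{m^2}\le0.7012\,N^2\sum_{mk=n}\frac{c_k^2\beta_{km}^2}{m}.$$
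The sum over $n>N$ is at most $0.7012N^2K$. Adding the two parts proves the lemma. ∎

**Lemma 3.5.** *With $\kappa=\min\{0.69,\ \sqrt{0.057D},\ \sqrt{0.234K}\}$,*
$$\frac2\pi\int_0^\pi f'(w_N)h^2\,dx\ \ge\ N^2\omega(1-\kappa)^2|c|^2.$$

**Proof.** Continue $w_N$ to $\mathbb R$ as a solution of the equation. The function $q=f'(w_N)\ge0$ is even, has period $\pi/N$, and is nondecreasing on $[0,\pi/(2N)]$. Let $\bar q$ be its mean and put
$$|g|_q^2=\frac1{\pi\bar q}\int_{-\pi}^\pi q|g|^2dx.$$
Then $|e^{inx}|_q^2=2$, and exponentials whose frequencies are incongruent modulo $2N$ are orthogonal. In particular $\sin x,\dots,\sin Nx$ are orthogonal, and $\gamma_k:=|\sin kx|_q^2$ equals $1$ for $k<N$. By (3.2), $|\sin mNx|_q^2\le\gamma_N$. Letting $m\to\infty$ gives $\gamma_N\ge1$.

We claim that for all real $e_k$,
$$\Big|\sum_{k\le N}e_k\sin mkx\Big|_q^2\le m\sum_{k\le N}\gamma_ke_k^2. \tag{3.5}$$
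For $k<N$, split the $k$-th term into two exponentials, labelled $k$ and $-k$. Keep the $N$-th term whole, with label $N$. The labels are distinct modulo $2N$, and the term with label $j$ has its frequencies in the class of $mj$. Multiplication by $m$ on $\mathbb Z/2N\mathbb Z$ is at most $m$-to-one, so each class contains at most $m$ terms. Different classes are orthogonal, and the squared norms of all the terms add up to at most $\sum\gamma_ke_k^2$. The Cauchy–Schwarz inequality in each class gives (3.5).

Normalize $\sum\gamma_kc_k^2=1$, so that $|c|\le1$, and put $b_m=(\sum_k\gamma_kc_k^2\beta_{km}^2)^{1/2}$. By (3.5) and the triangle inequality,
$$|h|_q\ge1-\sum_{m\ge3}m^{-3/2}b_m.$$
The numbers $b_m$ inherit the three bounds (3.3). We also have
$$\sum_{m\ge3}m^{-3/2}=(1-2^{-3/2})\zeta(\tfrac32)-1<0.69,$$
$$\sum_{m\ge3}\frac1{m^3-m}=\frac34-\log2<0.057,\qquad\sum_{m\ge3}m^{-2}=\frac{\pi^2}8-1<0.234.$$
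Use the first bound of (3.3) directly, and the other two with the Cauchy–Schwarz inequality. This gives $\sum_{m\ge3}m^{-3/2}b_m\le\kappa$. Finally, $\bar q\ge N^2\omega$ by (3.1). ∎

**Theorem 3.1.** *Assume (F) and let $c_0=(1-1/\omega_1)/100>0$. For every $N\geq1$, the solutions $w_1,\dots,w_N$ are linearly independent and*
$$\langle J''(w_N)h,h\rangle\le-c_0\|h\|^2\qquad\forall h\in\mathrm{span}\{w_1,\dots,w_N\}.$$

**Proof.** Independence follows from Lemma 3.5. By Lemmas 3.4 and 3.5, and since $\omega\ge\omega_1$, it suffices to prove
$$\Lambda:=\frac{\omega(1-\kappa)^2}{1+0.76K}\ \ge\ 1+\frac\varepsilon{100}.$$

*Case $1<\omega<3$.* Here $\varepsilon<2/3$ and $D\le3.21\varepsilon^2$, so $\kappa\le0.43\varepsilon$. Therefore
$$(1-\kappa)^2\ge1-0.86\varepsilon+0.18\varepsilon^2,\qquad\frac{1+0.76K}\omega\le1-\varepsilon+0.35\varepsilon^2\le1.$$
It follows that $\Lambda-1\ge\varepsilon(0.14-0.17\varepsilon)>0.02\varepsilon$.

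*Case $3\le\omega\le25$.* Here $\omega=12e^{2K}/\pi^2$, $0.67\le\sqrt K\le1.23$, and
$$\Lambda\ge\frac{\omega(1-0.484\sqrt K)^2}{1+0.76K}.$$
The logarithmic derivative of the right side with respect to $K$ is
$$2-\frac{0.484}{\sqrt K(1-0.484\sqrt K)}-\frac{0.76}{1+0.76K}\ \ge\ 2-\frac{0.484}{0.45}-0.76>0.$$
So the right side is smallest at $\omega=3$. There $K=\log(\pi/2)<0.452$, and its value exceeds $1.363/1.344>1.01$.

*Case $\omega\ge25$.* Here $\Lambda\ge0.31^2\omega/\big(1+0.38\log(\pi^2\omega/12)\big)$. This bound increases with $\omega$ and exceeds $1.1$ at $\omega=25$. ∎

**Theorem 3.2.** *Assume (F), let $n\ge0$, and put $L_n=\mathrm{span}\{w_1,\dots,w_n\}$. The min-orthogonal points w.r.t. $L_n$ are exactly $\pm w_{n+1}$. At each of them $Q''$ is negative definite, there is a $C^1$ local peak selection, and the algorithm with this selection converges locally at a linear rate. In particular, every nontrivial solution is reachable.*

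**Proof.** By Lemma 3.1 and Theorem 3.1, Lemma 2.1 applies to $\pm w_{n+1}$. Conversely, let $\pm w_k$ be min-orthogonal w.r.t. $L_n$. Then $k>n$ because $w_k\notin L_n$, and $k\le n+1$ by Lemma 2.2. ∎

**Example 3.1.** Monotonicity of $f(t)/t$, which suffices for $L=\{0\}$, cannot replace (F). Let $f(t)=t^3-\mu t$ with $\mu\ge0$. Lemma 3.1 holds with the same proof, now with $A>\sqrt{2\mu}$. By parity about $\pi/2$, the matrix of $B_{w_2}$ in the basis $w_1,w_2$ is diagonal. Its first entry is
$$B_{w_2}(w_1)=\int_0^\pi w_1^4-3\int_0^\pi w_1^2w_2^2.$$
This is continuous in $\mu$, and negative at $\mu=0$ by Theorem 3.1.

Now let $\mu\to\infty$ and scale heights by $\mu^{-1/2}$ and lengths by $\mu^{1/2}$. Each arch of these elliptic cosines, centered at its midpoint, converges in $L^4$ to $\pm\sqrt2\,\mathrm{sech}$. The midpoints are $\pi/2$ for $w_1$, and $\pi/4$ and $3\pi/4$ for $w_2$. So the second integral becomes negligible compared with the first. Consequently $|Q''|=0$ for some $\mu>0$, although $w_2$ is nondegenerate. For large $\mu$, Lemma 2.2 shows that only $\pm w_1$ are reachable.

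## 4 Termination of the Recursion on a Long Rectangle

In this section $f(t)=|t|^{r-1}t$ with $r>2$, and $\Omega_\ell=(-\ell,\ell)\times(0,\pi)$ with $\ell\ge1$. Odd reflection extends every solution to a classical solution on $\mathbb R^2$. There are infinitely many solutions, for instance the odd reflections of the ground states of $k$ equal subrectangles.

We use the theorem that the positive solution is unique on a bounded planar domain that is symmetric and convex in two orthogonal directions ([5], [4]; see [10, §2] for its use on a domain with corners). Call this solution $w$. It is the ground state, so it has Morse index $1$ and is min-orthogonal w.r.t. $\{0\}$. By uniqueness it is even in $x$.

Write $u^\pm=\max(\pm u,0)$. If $u$ is a solution with zero boundary values, $z\in\{u,u^+,u^-\}$ and $\eta$ is a Lipschitz cutoff, then
$$\int|\nabla(z\eta)|^2=\int z^2|\nabla\eta|^2+\int|z|^{r+1}\eta^2,\qquad B_u(z\eta)=\int z^2|\nabla\eta|^2-(r-1)\int|z|^{r+1}\eta^2. \tag{4.1}$$

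Let $\Gamma=\mathbb R\times(0,\pi)$. For $\zeta\in H^1_0(\Gamma)$ we have $\int\zeta^2\le\int|\nabla\zeta|^2$. Suppose that $\zeta\ne0$ and $\int|\nabla\zeta|^2=\int V\zeta^2$ with $V\le C$, and put $G=\{\zeta\ne0,\ V>\frac12\}$. Then $\frac12\int|\nabla\zeta|^2\le C|G|^{1/2}\|\zeta\|_{L^4}^2$, and the Sobolev inequality gives
$$|\{\zeta\neq0,\ V>\tfrac12\}|\ge c(C)>0. \tag{4.2}$$

On unbounded domains the Morse index is defined with test functions of bounded support. An upper bound on it passes to locally uniform limits.

**Lemma 4.1.** *(a) Let $U$ be a bounded solution of finite Morse index, with zero boundary values, on the plane, a half-plane, a quadrant or $\Gamma$. Then $U\in L^{r+1}$ and $\nabla U\in L^2$. In the first three cases $U=0$.*

*(b) The solutions on $\Omega_\ell$ with Morse index at most $2$ are bounded in $C^1$, uniformly in $\ell$.*

*(c) For each $\delta\in(0,1]$ there is $R=R(\delta)$, independent of $\ell$, with the following property. Let $u$ be a sign-changing solution with $\mathrm{MI}(u)\le2$, and let $a$ and $b$ be the abscissae of a maximum point and a minimum point. Then, in $\Omega_\ell$,*
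$$u<\delta\ \text{ for }|x-a|\ge R,\qquad u>-\delta\ \text{ for }|x-b|\ge R,\qquad w<\delta\ \text{ for }|x|\ge R. \tag{4.3}$$

**Proof.** (a) Since the index is finite, $B_U\ge0$ on functions supported outside some ball. Take cutoffs $\eta$ that vanish on this ball, equal $1$ between a fixed larger radius and radius $j$, and vanish beyond radius $2j$. In two dimensions $\int|\nabla\eta|^2$ can be kept bounded as $j\to\infty$. So (4.1) gives the integrability. In the first three cases, reflect $U$ oddly to the whole plane. The Pohozaev identity then gives $\int F(U)=0$.

(b) If the solutions were not uniformly bounded, rescaling at maximum points of $|u|$ would give a nonzero bounded solution of index at most $2$ on the plane, a half-plane or a quadrant. This contradicts (a). Interior estimates for the extended solutions bound the gradients.

(c) Suppose $u^\pm(x_0,y_0)\ge\delta$, and let $\eta=(1-2|x-x_0|/R)^+$. By (b) and (4.1),
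$$B_u(u^\pm\eta)\le C/R-c(\delta)<0$$
for large $R$. The same holds with $w$ in place of $u$.

From $\int(u^\pm)^2\le\int|\nabla u^\pm|^2=\int(u^\pm)^{r+1}$ we get $\max u^\pm\ge1$, and likewise $\max w\ge1$. Thus $u^+$ gives a negative direction at $a$, and $u^-$ gives one at $b$. A failure of either bound on $u$ would give a third, and the three would be nonzero on disjoint sets. This contradicts $\mathrm{MI}(u)\le2$. A failure of the bound on $w$ at abscissa $x_0$ would give two such directions, at $\pm x_0$, contradicting $\mathrm{MI}(w)=1$. ∎

For a solution $U$ put
$$U^\lambda(x,y)=U(2\lambda-x,y),\qquad z_\lambda=U-U^\lambda,\qquad V_\lambda=\int_0^1f'\big(tU+(1-t)U^\lambda\big)\,dt\ge0.$$
Then $-\Delta z_\lambda=V_\lambda z_\lambda$.

**Lemma 4.2.** *A bounded solution $U$ on $\Gamma$ with zero boundary values and $\mathrm{MI}(U)\le2$ does not change sign.*

**Proof.** By Lemma 4.1(a) and elliptic regularity, $U$ and $U_x$ belong to $H^1_0(\Gamma)$, and $U\to0$ as $|x|\to\infty$. Suppose that $U$ changes sign. We consider $z_\lambda$ on $\Gamma_\lambda=\Gamma\cap\{x>\lambda\}$.

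Assume first that $z_\lambda\equiv0$ for some $\lambda$. Then $U_x$ is odd about $x=\lambda$. It takes both signs in $\Gamma_\lambda$, since otherwise $U$ would have one sign. Its positive and negative parts on the two sides are four functions, nonzero on disjoint sets, on whose span $B_U$ vanishes. The operator $-\Delta-f'(U)$ has a negative spectral subspace of dimension at most $2$. Some nonzero combination of three of the four functions is orthogonal to this subspace, and so lies in the kernel. It vanishes on an open set, contradicting unique continuation.

By the strong maximum principle, each $z_\lambda$ is therefore positive, negative or sign-changing. The last condition is open in $\lambda$. So is the first. Indeed, if $z_\lambda>0$ and $\lambda_j\to\lambda$, then the measure of $\{z_{\lambda_j}<0,\ V_{\lambda_j}>\frac12\}\cap\Gamma_{\lambda_j}$ tends to $0$. By (4.2), $z_{\lambda_j}^-=0$ for large $j$. The second condition is open for the same reason. Since $z_\lambda$ changes sign for very negative $\lambda$, it changes sign for all $\lambda$.

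Let $\zeta$ be $z_\lambda^+$ or $z_\lambda^-$, extended by zero outside $\Gamma_\lambda$, and let $\zeta^\lambda$ be its reflection. Since $r>2$, $f'$ is strictly convex, and
$$B_U(\zeta)+B_U(\zeta^\lambda)=\int_{\Gamma_\lambda}\big(2V_\lambda-f'(U)-f'(U^\lambda)\big)\zeta^2<0. \tag{4.4}$$
Take $\zeta=z_\lambda^+$. Both terms on the left are continuous in $\lambda$. Since $f'(U)\le1$ for large $|x|$, the first is nonnegative for large $\lambda$, and the second for very negative $\lambda$. For some $\lambda$ they are therefore equal, and both are negative. For this $\lambda$, (4.4) with $\zeta=z_\lambda^-$ supplies a third negative direction. The three are nonzero on disjoint sets, so $\mathrm{MI}(U)\ge3$, a contradiction. ∎

**Theorem 4.1.** *For every $r>2$ there is $\ell_0$ such that, for $\ell\ge\ell_0$, the only reachable solutions of $\Delta u+|u|^{r-1}u=0$ in $H^1_0(\Omega_\ell)$ are $\pm w$.*

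**Proof.** By Lemma 2.2, a min-orthogonal point w.r.t. $\{0\}$ has index at most $1$. It therefore has one sign and equals $\pm w$. Suppose that, along a sequence $\ell\to\infty$, a solution $u=u_\ell$ is min-orthogonal w.r.t. $\mathrm{span}\{w\}$. Then $u$ changes sign. We pass to subsequences freely.

*Step 1: the Hessian test.* If $J''(u)(\alpha w+\beta u)=0$, then
$$\alpha\big(w^r-f'(u)w\big)+\beta(1-r)f(u)=0.$$
Evaluation at an interior zero of $u$ gives $\alpha=0$, and then $\beta=0$. So Lemma 2.2 applies. Since $u^+$ and $u^-$ are negative directions, it gives $\mathrm{MI}(u)=2$ and $B_u(w)\le0$.

*Step 2: one bump stays near the center.* Fix $\delta>0$ with $f'(\delta)\le\frac12$, and let $R$, $a$, $b$ be as in Lemma 4.1(c). From $\int w^2\le\int|\nabla w|^2\le\int f'(u)w^2$ we get
$$\frac12\int_{\Omega_\ell}w^2\le C\int_{\Omega_\ell\cap(\{|x-a|<R\}\cup\{|x-b|<R\})}w^2.$$
The left side is bounded away from $0$, because $\max w\ge1$ and $\nabla w$ is uniformly bounded. If both $|a|$ and $|b|$ tended to $\infty$, the right side would tend to $0$, by (4.3) with smaller and smaller thresholds. After replacing $u$ by $-u$ or reflecting in $x$, we may thus assume that $a$ is bounded and $b\ge a$.

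If $b$ were bounded too, a limit of the solutions $u$ would contradict Lemma 4.2. Hence $b\to\infty$.

*Step 3: a boundary inequality.* Put $x_1=b-R$. For $a\le\lambda\le a+R$ consider $z_\lambda=u-u^\lambda$ on $G_\lambda=(\lambda,x_1)\times(0,\pi)$, using the odd extension of $u$. The reflected abscissae are at least $-\ell-2|a|$. By (4.3), the extension tends to $0$ uniformly within any bounded distance of $x=-\ell$. We claim that for large $\ell$,
$$z_\lambda(x_1,y)<0\qquad(0<y<\pi,\quad a\le\lambda\le a+R). \tag{4.5}$$

The translates $u(b+x,y)$ converge in $C^1_{loc}$ to a solution $U$. By (4.3), $U\le0$ in $\Gamma\cap\{x<0\}$. Also $U\le-1$ at some point with $x=0$. The strong maximum principle and Hopf's lemma give $U(-R,y)\le-2c\sin y$ for some $c>0$. So $u(x_1,y)\le-c\sin y$ for large $\ell$.

On the other hand, $2\lambda-x_1\to-\infty$. By (4.3) and interior estimates, $u\to0$ in $C^1$ near this abscissa, uniformly in $\lambda$. Thus $|u^\lambda(x_1,y)|\le o(1)\sin y$, and (4.5) follows.

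*Step 4: moving the plane.* Fix a large $\ell$. By (4.5), $z_\lambda^+\in H_0^1(G_\lambda)$, and $\int|\nabla z_\lambda^+|^2=\int V_\lambda(z_\lambda^+)^2$.

For $\lambda=a+R$ we have $-\delta<u^\lambda<u<\delta$ wherever $z_\lambda>0$. So $V_\lambda\le\frac12$ there, and (4.2) gives $z_\lambda\le0$.

The set of $\lambda\in[a,a+R]$ with $z_\lambda\le0$ is thus nonempty, and it is closed. For such $\lambda$, (4.5) and the strong maximum principle give $z_\lambda<0$ in $G_\lambda$. By (4.2), the set is also open, as in Lemma 4.2. It therefore contains $a$.

Hopf's lemma now gives $2u_x(a,y)=\partial_xz_a(a,y)<0$ for all $0<y<\pi$. This is impossible, because $u$ has an interior maximum with abscissa $a$. ∎

**Remark 4.1.** On the interval, the earlier solutions together with $w_N$ always span a maximal unstable subspace at $w_N$. On the long rectangle, the two bumps of a sign-changing solution of index two stay away from the center, where the ground state is concentrated. The ground state is then a stable direction for that solution. Passing from peak selections to arbitrary continuous $L$-$\perp$ selections does not remove this obstruction.

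The results have the following limits. The convergence in Theorem 3.2 is local. Theorem 4.1 concerns local minimization on the whole sphere $S_{L^\perp}$, and an iteration confined to a symmetry class can find further solutions. We do not know whether Theorem 3.1 holds for every odd superlinear $f$ with $f'(0)<1$ and $f'(t)>f(t)/t>0$ for $t\neq0$, or whether Theorem 4.1 holds for $1<r\le2$.
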